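\documentclass[12pt,onecolumn,draftcls]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\renewcommand{\thesection}{\arabic{section}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{An Elementary Proof of the Minimum Energy Formula for Two-Agent Bilinear Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wong and Baillieul determined the infimum of the average energy with which two agents, who do not communicate, can realize a target matrix through a bounded bilinear input-output mapping of sufficient rank. Up to a normalizing factor, it is the sum of the ratios of the singular values of the target to those of the mapping. This paper gives a short, self-contained proof. When the target is an identity matrix, the controls can be rotated so that one pair is necessarily expensive, and that pair is then removed. Summation by parts extends the resulting bound to every target. Rectangular targets, singular targets and infinite dimensional control spaces are covered by the same argument. The formula is obtained whenever the rank of the mapping is at least that of the target, and the infimum is shown to be achieved if, in addition, the mapping has a strongly regular matrix representation.
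\end{abstract}

\begin{IEEEkeywords}
Control communication complexity, minimum energy control, singular values
\end{IEEEkeywords}

\section{INTRODUCTION}

In \cite{WB12}, Wong and Baillieul used the framework of {\em control communication complexity} \cite{Wong}, \cite{WB09} to ask how much control energy two cooperating agents can save by exchanging information. Alice selects one of $m$ inputs and Bob one of $n$ inputs, and the system must respond with the corresponding entry of a target matrix $\bH$. The central result, \cite[Theorem 5.1]{WB12}, gives the cost of doing so with no communication. If the input-output mapping is bounded and bilinear, with a regular matrix representation $\bF$ of rank at least $\max(m,n)$, then the infimum of the average energy is
\begin{equation}
\frac{2}{\sqrt{mn}}\sum_{k=1}^{\min(m,n)}\frac{\sigma_k(\bH)}{\sigma_k(\bF)},
\label{eq:WB}
\end{equation}
and it is achieved if $\bF$ is strongly regular. Our purpose is to give a simpler proof of this theorem.

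The difficulty lies in the lower bound. In \cite{WB12} it is first established for square invertible targets, by means of a polar decomposition, two applications of an eigenvalue inequality for the trace of a product, and a scalar minimization. Singular targets are then reached by perturbing the controls, and infinite dimensional control spaces by truncating them.

The finite dimensional formula has since reappeared as a factorized expression for the weighted nuclear norm, the weights being $1/\sigma_k(\bF)$. Iglesias, Olsson and Valtonen \"Ornhag \cite{IOV} prove it from a theorem on doubly superstochastic matrices \cite[Theorem 6]{BJ}, Birkhoff's theorem, and a completion of rectangular factors to square ones. Li et al.\ \cite[Proposition 2]{Li} treat it as a matrix rearrangement inequality. One can also deduce the finite dimensional bound quickly from the Gel'fand--Naimark product inequalities and the theory of log-majorization \cite[Chapters II and III]{Bhatia}, but the work then resides in those theorems.

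The proof below needs none of these results. It rests on the observation that an identity target is unchanged when both agents mix their controls by the same orthogonal matrix. This freedom lets one place Bob's last control in a direction of low gain, after which the Cauchy--Schwarz inequality bounds the energy of the last pair and induction accounts for the others. A general target is made diagonal, and the bound for identity targets is applied to each of its rescaled leading blocks. The only matrix theorem quoted is the singular value decomposition of a finite matrix. No matrix is inverted and no protocol is perturbed or truncated.

The ingredients have precedents. In finite dimensions, the bound for identity targets is a special case of the trace minimization principles for symplectic eigenvalues \cite{Hiroshima}, \cite[Theorem 5]{BJ} and for the linear response eigenvalue problem \cite{BL}. Weighted trace minimization is studied in \cite{LWZL} and \cite{Son}. Our induction adapts the familiar dimension counting proof of Fan's principle for sums of eigenvalues \cite{Fan}, and summation by parts is a standard device in the theory of majorization \cite{MO}. The contribution here is to show that these two steps, applied directly to the controls, give the lower bound in its full generality.

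Section 2 sets out the model, and section 3 records the max-min description of the singular values of $\bF$. The theorem is stated and proved in section 4. Section 5 contains closing comments.

\section{THE MODEL}

Let $\cL$ be a closed subspace of the real space $L^2[0,1]$, of dimension $d\leq\infty$. When Alice applies $u\in\cL$ and Bob applies $v\in\cL$, the terminal output is a real number $F(u,v)$. Throughout, $F$ is bilinear and bounded: $|F(u,v)|\leq\|F\|\,\|u\|\,\|v\|$.

\begin{definition}
A single round protocol is a pair of lists of controls, $\cU=(u_1,\ldots,u_m)$ and $\cV=(v_1,\ldots,v_n)$. It realizes the $m$-by-$n$ matrix $\bH$ if $F(u_i,v_j)=H_{ij}$ for all $i$ and $j$. Its cost is
\begin{equation}
I(\cU,\cV)=\frac1m\sum_{i=1}^m\|u_i\|^2+\frac1n\sum_{j=1}^n\|v_j\|^2 ,
\end{equation}
and $\hat C_F(\bH)$ denotes the infimum of the cost over the protocols realizing $\bH$.
\end{definition}

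It is convenient to work with the {\em total energy}
\begin{equation}
E(\cU,\cV)=\sum_{i=1}^m\|u_i\|^2+\sum_{j=1}^n\|v_j\|^2 .
\end{equation}
With $t=(m/n)^{1/4}$, the protocol $(t\,\cU,t^{-1}\cV)$ realizes the same matrix as $(\cU,\cV)$ and has cost $E(\cU,\cV)/\sqrt{mn}$. Hence
\begin{equation}
\hat C_F(\bH)=\frac{1}{\sqrt{mn}}\,\inf\{E(\cU,\cV):(\cU,\cV)\text{ realizes }\bH\}.
\label{eq:scale}
\end{equation}

To {\em rotate} a protocol by orthogonal matrices $\bA$ and $\bB$, of orders $m$ and $n$, is to replace its controls by
\begin{equation}
u_i'=\sum_{k=1}^m A_{ik}u_k,\qquad v_j'=\sum_{k=1}^n B_{jk}v_k .
\end{equation}
This operation is reversible. It preserves $E$, by orthogonality, and it changes the realized matrix from $\bH$ to $\bA\bH\bB^T$, by bilinearity.

\section{SINGULAR VALUES OF A BILINEAR INPUT-OUTPUT MAPPING}

Fix orthonormal bases $\{e_i\}$ and $\{f_j\}$ of $\cL$, for Alice and Bob respectively, and identify each control with its column of coefficients. The {\em matrix representation} $\bF=[F(e_i,f_j)]$ is a bounded operator on $\RR^d$, or on $\ell^2$ if $d=\infty$, and $F(u,v)=u^T\bF v$. Its rank, possibly infinite, is the dimension of the span of its columns.

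Let $\bP_l$ be the projection onto the first $l$ coordinates, with $\bP_l=\bI$ if $l\geq d$. We identify $\bF_l=\bP_l\bF\bP_l$ with the corresponding leading block of $\bF$, and take its singular vectors in the range of $\bP_l$. Singular values are listed in nonincreasing order. As in \cite{WB12}, for positive integers $k\leq d$ we set
\begin{equation}
\sigma_k(\bF)=\lim_{l\to\infty}\sigma_k(\bF_l).
\label{eq:limit}
\end{equation}
In the terminology of \cite{WB12}, $\bF$ is {\em regular} if every leading block whose order does not exceed the rank is nonsingular. It is {\em strongly regular} if it is either finite dimensional and regular, or diagonal with positive nonincreasing diagonal entries.

The usual max-min principle holds for the numbers (\ref{eq:limit}), with essentially the usual proof.

\begin{lemma}
\label{lem:maxmin}
The limit (\ref{eq:limit}) exists, and
\begin{equation}
\sigma_k(\bF)=\sup_{\dim S=k}\ \min_{y\in S,\ \|y\|=1}\|\bF y\| .
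\label{eq:maxmin}
\end{equation}
\end{lemma}

\noindent\textit{Proof}:
Call the right-hand side $\mu$. For $l\geq k$, let $q_1,\ldots,q_k$ be the first $k$ right singular vectors of $\bF_l$. On their span, $\|\bF y\|\geq\|\bF_l y\|\geq\sigma_k(\bF_l)\|y\|$. Thus $\sigma_k(\bF_l)\leq\mu$.

Conversely, any $k$-dimensional subspace $S$ contains a unit vector $y$ orthogonal to $q_1,\ldots,q_{k-1}$, and this vector satisfies $\|\bF_l y\|\leq\sigma_k(\bF_l)$. Now $\bF_l\to\bF$ pointwise, hence uniformly on the unit sphere of the finite dimensional space $S$. The minimum of $\|\bF y\|$ on that sphere is therefore at most $\liminf_l\sigma_k(\bF_l)$. Since $S$ is arbitrary, $\mu\leq\liminf_l\sigma_k(\bF_l)$.
\hfill$\blacksquare$

\medskip
In particular, $\sigma_k(\bF)>0$ when $k$ does not exceed the rank, because $\bF$ is then injective on some $k$-dimensional subspace.

\section{SINGLE ROUND PROTOCOLS: THE ENERGY FORMULA}

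We prove the theorem of Wong and Baillieul in the following form.

\begin{theorem}
\label{thm:main}
Let $F$ be a bounded bilinear input-output mapping with a matrix representation $\bF$ of rank $s\leq\infty$, and let $\bH$ be an $m$-by-$n$ matrix of rank $r\leq s$. Then
\begin{equation}
\hat C_F(\bH)=\frac{2}{\sqrt{mn}}\sum_{k=1}^{r}\frac{\sigma_k(\bH)}{\sigma_k(\bF)} .
\label{eq:main}
\end{equation}
The infimum is achieved if $\bF$ is finite dimensional, or diagonal with positive nonincreasing diagonal entries. In particular, it is achieved if $\bF$ is strongly regular.
\end{theorem}

If $s\geq\max(m,n)$, the terms of (\ref{eq:WB}) with $k>r$ have zero numerators and positive denominators, so (\ref{eq:main}) agrees with (\ref{eq:WB}). Theorem \ref{thm:main} thus contains all of \cite[Theorem 5.1]{WB12}. We first recover from it the application to the Brockett--Heisenberg system, \cite[Corollary 5.1]{WB12}.

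\begin{corollary}
Let $\dot\xi=u$, $\dot\eta=v$, $\dot z=v\xi-u\eta$, with zero initial state and output $z(1)$, and let $\cL$ consist of the controls with zero mean. The minimum cost of realizing an $m$-by-$n$ matrix $\bH$ in a single round is
\begin{equation}
\frac{2\pi}{\sqrt{mn}}\sum_{k=1}^{\min(m,n)}\lceil k/2\rceil\,\sigma_k(\bH).
\end{equation}
\end{corollary}

\noindent\textit{Proof}:
Integration by parts gives $z(1)=2\int_0^1 v\xi\,dt$, which is bounded and bilinear in $(u,v)$. Take $e_{2j-1}=f_{2j}=\sqrt2\sin(2\pi jt)$ and $e_{2j}=-f_{2j-1}=\sqrt2\cos(2\pi jt)$. Up to an additive constant, the primitive of $e_k$ is $f_k/(2\pi\lceil k/2\rceil)$. So $\bF$ is diagonal with entries $1/(\pi\lceil k/2\rceil)$, and the theorem applies.
\hfill$\blacksquare$

\medskip
The proof of the theorem begins with identity targets. From here on, write $\sigma_k=\sigma_k(\bF)$.

\begin{proposition}
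\label{prop:identity}
If $k\leq s$ and $F(x_i,y_j)=\delta_{ij}$ for $1\leq i,j\leq k$, then
\begin{equation}
\sum_{i=1}^k\left(\|x_i\|^2+\|y_i\|^2\right)\geq\sum_{i=1}^k\frac{2}{\sigma_i}.
\end{equation}
\end{proposition}

\noindent\textit{Proof}:
We use induction on $k$, the case $k=0$ being empty. The $y_j$ are linearly independent, since $F(x_i,\sum_j c_jy_j)=c_i$. By (\ref{eq:maxmin}), their span contains a nonzero vector $y=\sum_j c_jy_j$ with $\|\bF y\|\leq\sigma_k\|y\|$. Scale it so that $\sum_j c_j^2=1$, and rotate both lists by one orthogonal matrix $\bA$ whose last row is $(c_1,\ldots,c_k)$. The total energy is unchanged, and so is the target, as $\bA\bI\bA^T=\bI$. We may therefore assume that $y_k=y$. Then
\begin{equation}
1=x_k^T\bF y_k\leq\sigma_k\|x_k\|\,\|y_k\|\leq\frac{\sigma_k}{2}\left(\|x_k\|^2+\|y_k\|^2\right),
\end{equation}
so the last pair has energy at least $2/\sigma_k$. The other pairs realize the identity of order $k-1$, and the induction hypothesis applies to them.
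\hfill$\blacksquare$

\medskip
\noindent\textit{Proof of Theorem \ref{thm:main}}:
If $r=0$, use zero controls. Otherwise put $h_k=\sigma_k(\bH)$ for $k\leq r$, and $h_{r+1}=0$. By (\ref{eq:scale}), we must show that the infimum of $E$ is $2\sum_{i=1}^r h_i/\sigma_i$. Rotating by the orthogonal factors of a singular value decomposition of $\bH$, we may assume that $H_{ii}=h_i$ for $i\leq r$ and that all other entries vanish.

Consider any protocol realizing $\bH$, and for $i\leq r$ let $x_i=u_i/\sqrt{h_i}$ and $y_i=v_i/\sqrt{h_i}$. Then $F(x_i,y_j)=\delta_{ij}$. Discarding the energy of the remaining controls and summing by parts,
\begin{align}
E(\cU,\cV)-2\sum_{i=1}^r\frac{h_i}{\sigma_i}
&\geq\sum_{i=1}^r h_i\left(\|x_i\|^2+\|y_i\|^2-\frac{2}{\sigma_i}\right)\nonumber\\
&=\sum_{k=1}^r(h_k-h_{k+1})\sum_{i=1}^k\left(\|x_i\|^2+\|y_i\|^2-\frac{2}{\sigma_i}\right).
\end{align}
Each factor $h_k-h_{k+1}$ is nonnegative, and so is each inner sum, by Proposition \ref{prop:identity}. This proves the lower bound.

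For the upper bound, take $l\geq r$ large enough that $\sigma_r(\bF_l)>0$. Orthonormal left and right singular vectors $p_i$ and $q_i$ of $\bF_l$ satisfy $F(p_i,q_j)=\sigma_i(\bF_l)\delta_{ij}$. Hence the controls
\begin{equation}
u_i=\sqrt{\frac{h_i}{\sigma_i(\bF_l)}}\;p_i,\qquad
v_i=\sqrt{\frac{h_i}{\sigma_i(\bF_l)}}\;q_i\qquad(i\leq r),
\label{eq:controls}
\end{equation}
with all other controls zero, realize $\bH$ with total energy $2\sum_{i=1}^r h_i/\sigma_i(\bF_l)$. Letting $l\to\infty$ proves (\ref{eq:main}).

Finally, take $l=d$ if $\bF$ is finite dimensional, and $l=r$ if it is diagonal with positive nonincreasing diagonal entries. In either case $\sigma_i(\bF_l)=\sigma_i$ for all $i\leq r$, so (\ref{eq:controls}) achieves the infimum.
\hfill$\blacksquare$

\medskip
Regularity was not needed for the formula, and by itself it does not guarantee an optimal protocol. For example, let $\bF=\mathrm{diag}(1/2,2/3,3/4,\ldots)$ and let $\bH$ be the $1$-by-$1$ matrix $[1]$. Here $\sigma_1=1$ and $\hat C_F(\bH)=2$. Yet $1=u^T\bF v<\|u\|\,\|v\|$ for every realizing pair, so each such pair costs more than $2$.

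\section{CONCLUSION}

The single round energy formula of \cite{WB12} for bounded bilinear mappings follows from one induction and one summation by parts, under the sole rank condition $r\leq s$. The argument also explains the form of the answer. The $k$-th independent pair of actions adds $2/\sigma_k(\bF)$ to the total energy required by an identity target. A general target requires as much as a combination of identity targets in which the one of order $k$ has weight $\sigma_k(\bH)-\sigma_{k+1}(\bH)$.

\begin{thebibliography}{99}

\bibitem{BL} Z. Bai and R.-C. Li, ``Minimization principles for the linear response eigenvalue problem I: Theory,'' {\em SIAM J. Matrix Anal. Appl.}, vol. 33, 2012.

\bibitem{Bhatia} R. Bhatia, {\em Matrix Analysis}. New York: Springer, 1997.

\bibitem{BJ} R. Bhatia and T. Jain, ``On symplectic eigenvalues of positive definite matrices,'' {\em J. Math. Phys.}, vol. 56, 2015; arXiv:1803.04647.

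\bibitem{Fan} K. Fan, ``On a theorem of Weyl concerning eigenvalues of linear transformations I,'' {\em Proc. Nat. Acad. Sci. USA}, vol. 35, 1949.

\bibitem{Hiroshima} T. Hiroshima, ``Additivity and multiplicativity properties of some Gaussian channels for Gaussian inputs,'' {\em Phys. Rev. A}, vol. 73, 2006.

\bibitem{IOV} J. P. Iglesias, C. Olsson, and M. Valtonen \"Ornhag, ``Accurate optimization of weighted nuclear norm for non-rigid structure from motion,'' arXiv:2003.10281, 2020.

\bibitem{Li} D. Li, Z. Liu, R. Jin, H. Zhou, Z. Liu, J. Gao, and B. Ren, ``On the regularization landscape for the linear recommendation models,'' arXiv:2609.11876, 2026.

\bibitem{LWZL} X. Liang, L. Wang, L.-H. Zhang, and R.-C. Li, ``On generalizing trace minimization,'' arXiv:2104.00257, 2021.

\bibitem{MO} A. W. Marshall and I. Olkin, {\em Inequalities: Theory of Majorization and Its Applications}. New York: Academic Press, 1979.

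\bibitem{Son} N. T. Son, ``Brockett cost function for symplectic eigenvalues,'' arXiv:2506.07560, 2025.

\bibitem{Wong} W. S. Wong, ``Control communication complexity of distributed control systems,'' {\em SIAM J. Control Optim.}, vol. 48, 2009.

\bibitem{WB09} W. S. Wong and J. Baillieul, ``Control communication complexity of nonlinear systems,'' {\em Commun. Inf. Syst.}, vol. 9, 2009.

\bibitem{WB12} W. S. Wong and J. Baillieul, ``Control communication complexity of distributed actions,'' arXiv:1201.6527, 2012.

\end{thebibliography}

\end{document}
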